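\documentclass{article}
\usepackage{natbib}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\lf}{\mathrm{leaf}}
\newcommand{\inn}{\mathrm{inner}}
\newcommand{\push}{\mathrm{push}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\one}{\mathbf{1}}

\title{Tractable Context-Sensitive Control of\\ Autoregressive Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden Markov model (HMM) can steer a language model towards a formal constraint, provided that the probability of meeting the constraint under the HMM can be computed. Scribner, Vergari and Belle compute it in polynomial time for deterministic pushdown automata. They ask for a method for nested stack automata, which also express copying and other context-sensitive constraints. This paper gives one. For every fixed deterministic nested stack automaton and every fixed number of hidden states, the probability that a prefix is completed to an accepted sequence of length $n$ can be computed exactly in polynomial time. When the automaton and the HMM are both inputs, the probability of acceptance is computed with exponent $O(1+rd^2)$. Here $d$ is the number of hidden states, and $r$ is a parameter of the automaton that is zero for pushdown automata. If each stack cell is reread a bounded number of times, the time is polynomial in all parameters. Under the exponential time hypothesis the exponent $rd^2$ is optimal up to a constant factor. One level higher in the pushdown hierarchy, the problem is \#P-hard for a fixed deterministic automaton and uniform tokens.
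\end{abstract}

\section{Introduction}

Text produced by a large language model (LLM) is often handed to a program that accepts only a formal language. Such languages demand more than correct nesting: a closing tag must repeat the name in its opening tag, and the lines of a block must repeat one indentation. The simplest forms of these requirements are
\[
\mathrm{Copy}=\{w\#w : w\in\{0,1\}^*\},\qquad
\mathrm{Repeat}=\{(w\#)^j\$ : w\in\{0,1\}^*,\ j\ge1\}.
\]
Neither language is context-free. Repeat is not even semilinear, so it also lies outside the usual mildly context-sensitive classes. Both are accepted by deterministic \emph{nested stack automata} (NSAs) \citep{aho}, which can read inside their stack and start new stacks there.

Our starting point is the work of \citet{scribner}. They show that the probability that an HMM satisfies a deterministic pushdown automaton (DPDA) can be computed in polynomial time, and use it to steer generation. Their Section 8.2 leaves the extension to NSAs open. Their argument rests on the fact that removing the top stack symbol does not involve the symbols below it. This fails for NSAs, where the entire stack matters and can have exponentially many contents.

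This paper extends their theorem to NSAs. The stack below a cell affects the computation only through one matrix of weights. We cache polynomials in the entries of that matrix, and never enumerate stack contents. Let $L$ be the input length and $d$ the number of hidden states. The results are as follows.
\begin{itemize}
\item For unambiguous NSAs, the probability of acceptance is computed exactly in time $L^{O(1+rd^2)}$, where $r$ is the interface size defined in Section 3. If the head descends from each cell at most $k$ times, probabilities conditioned on any prefix are computed in time $L^{O(1+k)}$. DPDAs have $r=k=0$.
\item For every fixed deterministic NSA and fixed $d$, the probabilities needed for steering are computed in polynomial time, with no restriction on rereading or on $\epsilon$ transitions.
\item The exponent $rd^2$ is optimal up to a constant factor under the exponential time hypothesis. NSAs cover order 2 of the pushdown hierarchy, and at order 3 the problem is \#P-hard even for a fixed deterministic automaton and $d=1$.
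\end{itemize}

\section{Prior work}

Let $\alpha$ be the event that the sequence $x_{1:n}$ satisfies the constraint. \citet{zhang23} distill the LLM into an HMM and sample each token in proportion to
\[
p(\alpha\mid x_{1:t})\cdot p_{\mathrm{LM}}(x_t\mid x_{<t}),
\]
where $p$ is the HMM distribution. \citet{zhang24} compute the first factor for deterministic finite automata.

We write $Z$ for the set of hidden states, $d=|Z|$, and $\pi$ for the initial distribution. Put $H_x[z,z']=p(z'\mid z)\,p(x\mid z')$ and $H_w=H_{w_1}\cdots H_{w_m}$, so that $p(w)=\pi H_w\one$. For a configuration $C$ of an automaton, define the vector
\[
\beta_m(C)=\sum_{w\in\Sigma^m\text{ accepted from }C}H_w\one .
\]
If the automaton is deterministic and is in configuration $C_t$ just after reading $x_{1:t}$, then
\begin{equation}\label{eq:cond}
p(\alpha\mid x_{1:t})=\frac{\pi H_{x_{1:t}}\,\beta_{n-t}(C_t)}{\pi H_{x_{1:t}}\one}.
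\end{equation}
We only condition on prefixes of positive probability.

\citet{scribner} compute $\beta_m(C)$ for DPDAs, with a cache built in time cubic in $n$ and queries quadratic in $n$. \citet{marzouk} had computed $p(\alpha)$ for all unambiguous context-free grammars in time quadratic in $n$. They also proved NP-hardness for grammars of ambiguity two. Both algorithms are confined to context-free constraints.

\section{Nested stack automata}

We use the tree form of Aho's model due to \citet{gilman}, with an explicit leaf test and acceptance by empty stack. An NSA is a tuple
\[
A=(Q,\Sigma,\Gamma,q_0,\gamma_0,\delta)
\]
of states, tokens, stack labels, a start state, a start label and finitely many transitions. Its memory is a rooted tree of \emph{cells} labelled in $\Gamma$, with the root at the bottom and a head on one cell. The \emph{mode} is $\lf$ if that cell has no children and $\inn$ otherwise. A configuration consists of a state and a memory.

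A transition $(q,\sigma,a,\mu,q',o)$ applies in state $q$ when the head sees label $a$ in mode $\mu$. It reads $\sigma\in\Sigma\cup\{\epsilon\}$, enters $q'$, and performs the operation $o$, which is one of the following.
\begin{itemize}
\item \emph{Stay} leaves the memory unchanged.
\item \emph{Push $b$} creates a new child labelled $b$ and moves the head to it.
\item \emph{Down} moves the head to the parent. It is impossible at the root.
\item \emph{Pop}, in leaf mode, deletes the cell and moves the head to its parent, if any.
\item \emph{Up}, in inner mode, moves the head to the newest child.
\end{itemize}
The automaton starts in $q_0$ with one cell labelled $\gamma_0$. A run is accepting if it ends by popping the root. A move or a sequence of moves is \emph{silent} if it reads no token.

The NSA is \emph{unambiguous} if each word has at most one accepting run. It is \emph{deterministic} if each triple $(q,a,\mu)$ has either one silent transition and no other, or no silent transition and at most one transition per token. Deterministic NSAs are unambiguous.\footnote{Like a DPDA that accepts by empty stack, a deterministic NSA accepts a prefix-free language. Other constraints are expressed with an end marker, which can be given the matrix $H=I$. Our computation of $\beta_m$ needs only that the entries of each $H_x$ are rationals in $[0,1]$.}

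Two parameters control the cost of inference. Let $Q_\downarrow$ and $Q_\uparrow$ be the sets of states entered by down and by up transitions. The \emph{interface size} is
\[
r=|Q_\downarrow|\cdot|Q_\uparrow|.
\]
The NSA is \emph{$k$-bounded} if no accepting run moves down from the same cell more than $k$ times.

A DPDA is converted to an NSA without down or up moves by adding a bottom cell and splitting each transition into a pop and several pushes. It then has $r=k=0$. Copy has a 1-bounded deterministic NSA, which pushes $w$, descends to the root, and compares the second copy while climbing. Doing this once per block accepts Repeat.

\section{Approximation of NSAs using DPDAs}

For a fixed length, one could replace the NSA by a DPDA and apply the earlier methods. This has exponential cost already for Copy, by a standard argument \citep[see][]{filmus}.

Suppose a grammar in Chomsky normal form agrees with Copy on words of length $2j+1$, where $j\ge2$. Each parse tree of such a word has a node that spans more than $j/2$ and at most $j$ positions. The span never contains both copies of a letter of $w$, so the text outside it determines the text inside it. By exchanging subtrees, all words with the same nonterminal over the same span agree on that span. There are thus at most $2^{j/2+1}$ of them, and the grammar needs at least $2^{j/2-1}/(2j+1)^2$ nonterminals. Pushdown automata convert to such grammars with polynomial overhead, so they too need size $2^{\Omega(j)}$.

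\section{Exact inference over nested stack automata}

We first explain the equations for independent, identically distributed tokens. We then add hidden states and turn the equations into a finite cache.

\subsection{Fully factorized model}

The head always lies on the path from the root to the newest cell. Traverse the tree depth first, taking children in order of creation, until the newest cell is reached, and then descend to the head. We call the resulting walk $v_0,\dots,v_\ell$ the \emph{trail}. A tree with $h$ cells has $\ell<2h$. Give entry $i$ the mode $\mu_i=\lf$ if it is the first occurrence of $v_i$, and $\mu_i=\inn$ otherwise.

The trail behaves like an ordinary stack. Push and down append an entry, and we call them \emph{opening} moves. Pop and up delete the last entry, and we call them \emph{closing} moves. The mode of the last entry is the mode of the head. In particular, a pop matches a push and an up matches a down, and a matched pair restores the memory.

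An \emph{episode} starts at any moment of a run and ends with the move that deletes the entry that was last at that moment. An episode that starts just after a down move from a cell $v$ is an \emph{excursion from $v$}. It is an episode in inner mode at the parent of $v$.

An episode at $v$ sees the ancestors of $v$ only during excursions from $v$. We replace these excursions by placeholders. Change the rules so that a down move from $v$ into a state $u$ is followed by a \emph{hole} $X_{uu'}$, for any $u'\in Q_\uparrow$. The hole puts the head back on $v$ in state $u'$ and leaves the tree unchanged. An episode at $v$ under these rules is a \emph{template}. As sequences of transitions and holes, the possible templates depend only on the label $a$ of $v$ and the starting mode $\mu$. We call $(a,\mu)$ their \emph{type}.

Give weight $y\,p(x)$ to a transition that reads $x$, and weight $1$ to a silent one. Treat $y$ and the holes as commuting indeterminates, and multiply weights along a template. Let $F_{a,\mu}(X)$ be the matrix whose $(q,q')$ entry is the total weight of the templates of type $(a,\mu)$ from $q$ to $q'$. Its coefficients may be infinite. Here $X$ is the $Q\times Q$ matrix with entries $X_{uu'}$ in the block $Q_\downarrow\times Q_\uparrow$ and zeros elsewhere. For a matrix $Y$, the notation $F(Y)$ substitutes the entries of $Y$ in that block.

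Collect the weights of the transitions available at $(a,\mu)$ in matrices $\mathsf{Close}_{a,\mu}$, $\mathsf{Stay}_{a,\mu}$, $\mathsf{Down}_{a,\mu}$ and $\mathsf{Push}^b_{a,\mu}$, according to their operation. Splitting on the first move gives\footnote{Appendix B.1 derives equation \ref{eq:main}.}
\begin{align}
F_{a,\mu}(X)=\mathsf{Close}_{a,\mu}+\Big(&\mathsf{Stay}_{a,\mu}+\mathsf{Down}_{a,\mu}\,X\nonumber\\
&+\sum_{b\in\Gamma}\mathsf{Push}^b_{a,\mu}\,F_{b,\lf}\big(F_{a,\inn}(X)\big)\Big)F_{a,\mu}(X).\label{eq:main}
\end{align}
The substitution in the last term says that an excursion from a newly pushed cell is an episode in inner mode at the current cell.

Given a memory with labels $a(v)$, we fill in the holes from the root upwards:
\begin{equation}\label{eq:fill}
Y_{\mathrm{root}}=0,\qquad
Y_{v'}=F_{a(v),\inn}(Y_v)\ \text{ for each child $v'$ of $v$},\qquad
G_i=F_{a(v_i),\mu_i}(Y_{v_i}).
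\end{equation}
An accepting run deletes the trail entries in the order $\ell,\dots,0$. The total weight of these runs is therefore $G_\ell\cdots G_0$.

Repeat shows where the saving comes from. Rereading $w$ has weight $y^{|w|}p(w)$, and pushing a further letter $x$ multiplies this weight by $y\,p(x)$. The sum over $x$ then multiplies $X^j$ by $y^j\sum_xp(x)^j$. All stack contents are summed at once, one power of $X$ at a time.

\subsection{Hidden Markov Model (HMM)}

For an HMM we replace $Q$, $Q_\downarrow$ and $Q_\uparrow$ by their products with $Z$. The matrices now have dimension $s=|Q|d$, and $X$ has $rd^2$ indeterminates. Let $\lambda$ be a common denominator of the entries of all $H_x$. A transition that reads $x$ may change the hidden state from $z$ to $z'$, with weight $y\lambda H_x[z,z']$. A silent transition keeps the hidden state and has weight $1$. All weights now have nonnegative integer coefficients.

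Fix a degree bound $k$. Let $\operatorname{trunc}$ delete all monomials of degree above $n$ in $y$ or of total degree above $k$ in $X$. Writing $\Phi(F)$ for the right side of equation \ref{eq:main}, define
\begin{equation}\label{eq:iter}
F^{(0)}=0,\qquad F^{(j+1)}=\operatorname{trunc}\Phi(F^{(j)}).
\end{equation}
The number of retained monomials in $X$, and the total number of retained coefficients, are
\[
N=\binom{rd^2+k}{k},\qquad J=2|\Gamma|s^2(n+1)N.
\]
The cache is $F^{(J)}$. Silent loops can make some coefficients grow forever, but those coefficients do not affect the queries we need.

\begin{lemma}\label{lem:cache}
Let $C$ be a configuration with state $q$, and let $m\le n$. Suppose that each word of length $m$ has at most one accepting run from $C$, and that none of these runs moves down from the same cell more than $k$ times. If equation \ref{eq:fill} is evaluated with $F^{(J)}$, then for every $z\in Z$,
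\begin{equation}\label{eq:query}
\lambda^m\beta_m(C)[z]=[y^m]\,\big(G_\ell\cdots G_0\one\big)[q,z].
\end{equation}
\end{lemma}

Here $[y^m]$ extracts a coefficient. Appendix B proves the lemma. The integer in equation \ref{eq:query} is less than $B=1+(\lambda|\Sigma|d)^n$, so the whole computation can be done in the ring
\[
\mathcal R=(\mathbb Z/B\mathbb Z)[y]/(y^{n+1}).
\]
This keeps all intermediate numbers short. Appendix A builds the cache with $O(n|\Gamma|^3s^5N^4)$ operations in $\mathcal R$, and answers a query on $h$ cells with $O(hs^2N)$ operations.

A general NSA can make many excursions without reading a token, so it is not yet clear which $k$ to use. The next lemma allows $k=n$.

\begin{lemma}\label{lem:silent}
From $A$ one can construct, in time $(2^r|A|)^{O(1)}$, an NSA $A'$ of interface size at most $r$, together with a cell-by-cell relabelling $C\mapsto C'$ of configurations, such that:
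\begin{enumerate}
\item the same words are accepted from $C$ and $C'$, and no word has more accepting runs from $C'$ than from $C$;
\item an accepting run from $C'$ that reads $m$ tokens moves down from each cell at most $m$ times.
\end{enumerate}
\end{lemma}

To condition on a prefix, we must also find the configuration it leads to. Direct simulation can take exponentially many silent moves, but these can be skipped.

\begin{lemma}\label{lem:sim}
Fix a deterministic NSA. Given $x_{1:t}$, one can decide in polynomial time whether the automaton reads all of it. If so, one can compute $C_t$ in polynomial time, and $C_t$ has $O(1+t^2)$ cells.
\end{lemma}

Both lemmas are proved in Appendix C. Let $L$ be the length of the input, which consists of $A$, the HMM with rational parameters in binary, and $n\ge1$ in unary. Running times count bit operations, and the constants in the exponents below are absolute.

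\begin{theorem}\label{thm:main}
Let $A$ be an unambiguous NSA of interface size $r$, and let the HMM have $d$ states.
\begin{enumerate}
\item[(a)] The probability $p(\alpha)$ can be computed exactly in time $L^{O(1+rd^2)}$. In the same time one can build a cache that gives $\beta_m(C)$, for any $m\le n$ and any reachable configuration $C$ with $h\ge1$ cells, in time $h^{O(1)}L^{O(1+rd^2)}$.
\item[(b)] If $A$ is $k$-bounded for a given $k$, then $p(\alpha\mid x_{1:t})$ can be computed exactly in time $L^{O(1+k)}$.
\item[(c)] For every fixed deterministic $A$ and fixed $d$, the probability $p(\alpha\mid x_{1:t})$ can be computed exactly in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
An operation in $\mathcal R$ takes time $L^{O(1)}$. From a reachable configuration of an unambiguous automaton, each word has at most one accepting run.

For (a), apply Lemma \ref{lem:cache} with $k=n$ to the automaton $A'$ of Lemma \ref{lem:silent}. Then $N\le(n+1)^{rd^2}$ and $|A'|\le L^{O(1+r)}$. Also $p(\alpha)=\pi\beta_n(C_0)$.

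For (b), put the prefix into the matrices. Use hidden states $(z,i)$ with $0\le i\le t$, starting with $i=0$. For $i<t$, only the token $x_{i+1}$ has nonzero weight, and it increases $i$ by one. At $i=t$ all tokens are allowed and $i$ is unchanged. Each allowed token $x$ acts on $z$ by $H_x$. The total weight of the accepted words of length $n$ is now $p(\alpha,x_{1:t})$. Lemma \ref{lem:cache}, applied to $A$ and $C_0$, computes it with $N\le(1+rd^2(t+1)^2)^k\le L^{O(k)}$. Divide by $p(x_{1:t})$.

For (c), apply Lemma \ref{lem:sim}. If the prefix cannot be read, the answer is zero. Otherwise use (a) and equation \ref{eq:cond}. If the memory of $C_t$ is empty, then $\beta_0(C_t)=\one$ and $\beta_m(C_t)=0$ for $m>0$.
\end{proof}

The case $k=0$ of part (b) recovers polynomial-time inference for DPDAs. Each fixed $k\ge1$ gives a strictly larger class of languages, still in time polynomial in the sizes of both the automaton and the HMM. The gain is in the class of constraints: on context-free constraints, the algorithms of Section 2 have a smaller dependence on the numbers of states.

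\section{Limits of exact inference}

\subsection{The exponent}

The dependence on $d$ in Theorem \ref{thm:main}(c) cannot be made polynomial unless $\mathrm P=\mathrm{NP}$, even for Repeat. Given a 3-CNF formula with $j$ clauses and $\nu$ variables, an HMM with $O(j\nu)$ states can generate $w_1\#\cdots w_j\#\$$, where the $w_i$ are independent and $w_i$ is uniform among the assignments satisfying clause $i$. Then $p(\alpha)>0$ exactly when the formula is satisfiable.

When the automaton is part of the input, we can determine the order of the exponent. The exponential time hypothesis (ETH) states that, for some $\eta>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\eta\nu})$ \citep{ip}.

\begin{theorem}\label{thm:eth}
Assume ETH. There is a constant $c>0$ with the following property. Let $r_1,r_2,d$ be positive integers with $r_1r_2d^2\ge1/c$. Then no algorithm computes $p(\alpha)$ in time $O(L^{c\,r_1r_2d^2})$ for all deterministic NSAs with $|Q_\downarrow|\le r_1$ and $|Q_\uparrow|\le r_2$. This holds for one fixed HMM with $d$ states.
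\end{theorem}

The proof, in Appendix D, uses each entry of $X$ as a register that stores part of a truth assignment.

\subsection{Higher-order stacks}

A 1-stack is an ordinary stack with a permanent bottom symbol, and a $(j+1)$-stack is a nonempty stack of $j$-stacks \citep{maslov}. A pushdown automaton of order $j$ has a $j$-stack as memory and sees its top symbol. The operations $\push_1$ and $\pop_1$ act on the top 1-stack. For $2\le i\le j$, the operation $\push_i$ duplicates the top $(i-1)$-stack and $\pop_i$ removes it. The automaton accepts by entering a designated halting state.

Order 2 reduces to NSAs by a classical simulation. The unmarked cells between the root and the head represent the top 1-stack. For $\push_1$, push an unmarked cell. For $\push_2$, push a marked copy of the current symbol. For $\pop_1$, move down until an unmarked cell has been left. For $\pop_2$, make closing moves until a marked cell has been popped, rejecting if there is none. On acceptance, make closing moves until the memory is empty. This preserves determinism and unambiguity, so Theorem \ref{thm:main}(c) holds at order 2. It holds at no higher order unless $\mathrm P=\mathrm P^{\#\mathrm P}$.

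\begin{theorem}\label{thm:three}
There is a fixed deterministic pushdown automaton of order 3 for which computing $p(\alpha\mid x_{1:t})$, given $x_{1:t}$ and $n$ in unary, is \#P-hard under polynomial-time Turing reductions. This holds when the tokens are independent and uniform.
\end{theorem}

The proof is in Appendix E.

\section{Related Work}

Equations of the same kind as equation \ref{eq:main} are known. Substitution into holes is the mechanism of the macro grammars of \citet{fischer}. \citet{kobayashi} characterize termination probabilities of order-2 probabilistic recursion schemes by fixed-point equations on real functions, and show that almost-sure termination is undecidable for them. \citet{dallago} study such schemes through generating functions. \citet{adams} derive functional equations for the generating functions of indexed grammars, the grammatical counterpart of NSAs. Our contribution is the exact polynomial-time computation at a given length, with prefixes and unrestricted silent moves, together with the lower bounds.

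Two tools in the proofs are standard. The tables of silent excursions follow the crossing tables of \citet{shepherdson}. The correspondence between fixed-point iterates and derivation trees of bounded height is described, for example, by \citet{esparza}.

For uniform tokens, counting the completions of a prefix determines the lexicographic rank of a word. \citet{huynh} gives efficient ranking algorithms for one-way unambiguous auxiliary pushdown automata that run in polynomial time. He also proves hardness for several other classes, including two-way DPDAs. Theorem \ref{thm:main}(c) implies that every deterministic NSA language can be ranked in polynomial time.

Other recent work extends tractable inference in different directions. \citet{amarilli} study independent tokens with position-dependent distributions, and their tractable cases include unambiguous polynomial-time counter automata. \citet{sun} approximate HMM completion probabilities for nondeterministic finite automata with relative error guarantees.

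\section{Future areas of research}

\subsection{Large hidden state spaces}

This paper is theoretical and reports no implementation. For the large HMMs used in distillation, the bound in Theorem \ref{thm:main}(a) is impractical, and Theorem \ref{thm:eth} indicates that this is unavoidable in the worst case. The exponent comes only from the hidden states at down and up moves. It would be useful to distill HMMs that have few possible states at those moves and many elsewhere.

\subsection{Other classes of automata}

Some fixed nondeterministic NSAs have NP-complete membership problems \citep{rounds}. Membership is the case $t=n$, so Theorem \ref{thm:main}(c) does not extend to them unless $\mathrm P=\mathrm{NP}$. For unambiguous NSAs that are neither deterministic nor $k$-bounded, we compute $p(\alpha)$ but leave conditioning on a prefix open.

\appendix

\section{Dynamic Programming Algorithms}

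\subsection{Algorithm 1}

\begin{algorithm}[H]
\caption{Build the cache $F^{(J)}$ modulo $B$}
\begin{algorithmic}[1]
\Require The transition weight matrices, the length $n$ and the degree bound $k$
\State $F_{a,\mu}\gets0$ for all $a,\mu$
\For{$j\gets1$ \textbf{to} $J$}
  \ForAll{$a\in\Gamma$}
    \State Evaluate the $N$ monomials in $X$ at $F_{a,\inn}$, truncating each product
    \State From these values form $T_{a,b}\gets\operatorname{trunc}F_{b,\lf}(F_{a,\inn})$ for all $b$
    \ForAll{$\mu\in\{\lf,\inn\}$}
      \State $U\gets\mathsf{Stay}_{a,\mu}+\mathsf{Down}_{a,\mu}X+\sum_b\mathsf{Push}^b_{a,\mu}T_{a,b}$
      \State $F'_{a,\mu}\gets\operatorname{trunc}(\mathsf{Close}_{a,\mu}+UF_{a,\mu})$
    \EndFor
  \EndFor
  \State $F\gets F'$
\EndFor
\State \Return $F$
\end{algorithmic}
\end{algorithm}

Each matrix entry is stored as $N$ elements of $\mathcal R$. Truncation is reduction modulo an ideal, so truncating intermediate sums and products does not change the result of a round. In line 5 the outer polynomial is the stored one. We do not assume that truncating it commutes with substitution; Appendix B accounts for the discarded terms.

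A truncated product takes $O(N^2)$ operations in $\mathcal R$. Each nonconstant monomial is an earlier one times a variable, so line 4 takes $O(N^3)$ operations. Line 5 takes $O(|\Gamma|s^2N^2)$, and lines 7 and 8 take $O(|\Gamma|s^3N^2)$. One round thus takes $O(|\Gamma|^2s^3N^3)$ operations, and $J$ rounds take $O(n|\Gamma|^3s^5N^4)$.

\subsection{Algorithm 2}

\begin{algorithm}[H]
\caption{Compute $\beta_m(C)$ from the cache}
\begin{algorithmic}[1]
\Require The cache $F$ and a configuration with state $q$ and trail $v_0,\dots,v_\ell$
\State Compute $Y_v$ for all cells by equation \ref{eq:fill}, parents first
\State $g\gets\one$
\For{$i\gets0$ \textbf{to} $\ell$}
  \State $g\gets F_{a(v_i),\mu_i}(Y_{v_i})\,g$
\EndFor
\State For each $z$, let $c_z\in\{0,\dots,B-1\}$ represent $[y^m]\,g[q,z]$
\State \Return $(c_z/\lambda^m)_{z\in Z}$
\end{algorithmic}
\end{algorithm}

Evaluating a cached matrix at $Y_v$ takes $O(s^2N)$ operations in $\mathcal R$. There are $O(h)$ evaluations, for a total of $O(hs^2N)$.

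\section{Derivations of the cache equations}

This appendix proves Lemma \ref{lem:cache}. States, runs and templates include the hidden state.

\subsection{Derivation of equation \ref{eq:main}}

Consider a template of type $(a,\mu)$ at a cell $v$. According to its first move, it has exactly one of four forms, in which consecutive parts agree on their states.
\begin{enumerate}
\item A single closing move.
\item A stay move, followed by a template of type $(a,\mu)$.
\item A down move and a hole, followed by a template of type $(a,\mu)$.
\item A move that pushes $b$; then a template of type $(b,\lf)$ in which each hole $X_{uu'}$ has been replaced by a template of type $(a,\inn)$ from $u$ to $u'$; then a template of type $(a,\mu)$.
\end{enumerate}
To obtain form 4, let $v'$ be the pushed cell and split the template at the pop of $v'$. This pop restores the memory, so what follows has type $(a,\mu)$. Between the push and the pop, cut out the excursions from $v'$. They are disjoint, since the head does not visit $v'$ again until the excursion ends. Each is a template of type $(a,\inn)$. Every original hole in this stretch lies in one of them, and what remains is a template of type $(b,\lf)$.

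The decomposition is unique. Conversely, every combination of one of these forms is a template, because each inserted part returns the head with the tree unchanged. Different occurrences of a hole are filled independently, which is how a substitution expands. The four forms therefore give the four terms of equation \ref{eq:main}.

Call the templates named in a form its \emph{constituents}. They have fewer moves than the whole template. The \emph{depth} of a template is $1$ in form 1, and otherwise one more than the largest depth of a constituent. Call a template \emph{small} if it reads at most $n$ tokens, has at most $k$ holes, and has only small constituents.

We claim that $F^{(j)}$ is the total weight of the small templates of depth at most $j$. This is clear for $j=0$. If it holds for $j$, then $\Phi(F^{(j)})$ sums the templates whose constituents are small and of depth at most $j$. Truncation keeps exactly the small ones among them, which proves the claim.

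\subsection{Derivation of equation \ref{eq:query}}

Fix $z$, and let $\Psi_j$ be the right side of equation \ref{eq:query} computed with $F^{(j)}$ over the integers.

An accepting run from $C$ splits uniquely into episodes that delete the trail entries $\ell,\dots,0$. An episode at $v$ is uniquely a template together with one excursion for each hole. These excursions are episodes in inner mode at the parent of $v$, and they decompose in the same way. At the root there are no excursions. Expanding equation \ref{eq:fill} therefore writes $\Psi_j$ as the total weight, at $y=1$, of a set of distinct accepting runs that start in hidden state $z$ and read $m$ tokens. A run belongs to this set exactly when all templates in its decomposition are small and have depth at most $j$.

Each of these templates, and recursively each of their constituents, is an episode of the run at some cell with the excursions from that cell cut out. It thus reads at most $m\le n$ tokens, and by hypothesis has at most $k$ holes. Hence all of them are small, and every run is counted once $j$ is large enough.

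Each accepted word $w\in\Sigma^m$ has exactly one run of $A$ from $C$. Summing over its hidden state sequences gives $\lambda^m(H_w\one)[z]$. It follows that $\Psi_j$ is nondecreasing and
\[
\sup_j\Psi_j=\lambda^m\beta_m(C)[z]\le(\lambda|\Sigma|d)^m<B.
\]

It remains to show that the supremum is reached by round $J$. Regard the $J$ stored coefficients as unknowns. Equation \ref{eq:iter} updates each of them by a fixed polynomial in these unknowns with nonnegative integer coefficients. The query is another such polynomial $\Psi$, and $\Psi_j$ is its value after $j$ rounds.

Write all these polynomials as sums of monomials with coefficient one, allowing repetitions. Read each summand of an update as a production of a grammar whose nonterminals are the $J$ unknowns. By induction, the value of an unknown after $j$ rounds is the number of its derivation trees with at most $j$ nonterminals on every branch. Thus $\Psi_j$ counts the choices of a summand of $\Psi$ together with one such tree for each factor.

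Suppose that $\Psi_j>\Psi_J$ for some $j$. Then one of these choices has a branch with more than $J$ nonterminals, so a nonterminal repeats on it. Iterating the part between the two occurrences gives infinitely many choices. This contradicts $\sup_j\Psi_j<\infty$, and proves Lemma \ref{lem:cache}.

Since the updates and the query are integer polynomials, evaluating them modulo $B$ gives $\Psi_J$ modulo $B$. This determines $\Psi_J$. \qed

\section{Proof that silent excursions can be skipped}

\subsection{Proof of Lemma \ref{lem:silent}}

Hidden states play no part here. For a cell $v$, let $\tau_v\subseteq Q_\downarrow\times Q_\uparrow$ consist of the pairs of first and last states of the silent excursions that are possible from $v$. At the root it is empty. If $v$ has label $a$ and child $v'$, then $\tau_{v'}=\phi_a(\tau_v)$. Here $\phi_a(\tau)$ is the set of pairs in $Q_\downarrow\times Q_\uparrow$ joined by a silent template of type $(a,\inn)$ whose holes all lie in $\tau$.

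To compute $\phi_a$, read equation \ref{eq:main} over the Boolean semiring with only the silent transitions. Store each $F_{a,\mu}$ as a table of its values at all $2^r$ relations $\tau$, and iterate from the empty tables. By the four forms in Appendix B.1, round $j$ records the silent templates of depth at most $j$. The tables increase and have $2|\Gamma||Q|^22^r$ Boolean entries in total. They therefore stabilize within that many rounds, and then give every $\phi_a$.

The automaton $A'$ is obtained by three changes.
\begin{itemize}
\item A cell $v$ carries the label $(a(v),\tau_v)$. A move that pushes $b$ on a cell labelled $(a,\tau)$ writes $(b,\phi_a(\tau))$.
\item At label $(a,\tau)$, for each down transition into a state $u$ and each $(u,u')\in\tau$, add a \emph{shortcut}. It has the same conditions and reads the same input as the down transition, but stays and enters $u'$. Shortcuts are kept as distinct transitions.
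\item The state carries a flag. A down move sets it to $1$. Any other move sets it to $0$ if it reads a token, and otherwise preserves it. Silent up moves are forbidden while the flag is $1$.
\end{itemize}
The configuration $C'$ is $C$ with these labels and flag $0$. Every down move ends with flag $1$ and every up move with flag $0$, so the interface size does not increase.

The flag forbids exactly the completion of silent excursions. An innermost silent excursion contains no down move, so its final up move finds the flag at $1$. Conversely, suppose a silent up move finds the flag at $1$. Since the latest down move there has been no token and no up move. The up move therefore matches that down move and completes a silent excursion.

Given an accepting run from $C$, replace each maximal silent excursion, together with its down move, by a shortcut. This gives an accepting run from $C'$ on the same word. Given an accepting run from $C'$, expand each shortcut using any silent excursion that justifies it. This gives an accepting run from $C$ whose maximal silent excursions are precisely the inserted ones. Replacing them recovers the original run, so the expansion is injective. This proves part 1.

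In an accepting run from $C'$, every down move is followed by a completed excursion, which reads a token. Excursions from one cell are disjoint in time. This proves part 2. \qed

\subsection{Proof of Lemma \ref{lem:sim}}

Simulate $A$ with the labels $(a(v),\tau_v)$, and replace a down move by a shortcut whenever one exists. By determinism, $A$ would perform the corresponding silent excursion, so the simulation is faithful. The last move, which reads $x_t$, is executed without a shortcut. All constants below depend only on $A$.

Call the triple of state, extended label and mode the \emph{situation}. Consider a maximal silent stretch of the simulation that is followed by a token. No down move in the stretch is matched within it, since such a move would have been replaced by a shortcut. Hence a matched push and pop within the stretch enclose no down move. The computation between them depends only on the situation before the push, so its length is bounded by a constant.

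Contract each maximal such computation to one stay step. Every step is still determined by its situation. No matched pairs remain, so the stretch consists of a first part with only closing and stay steps, followed by a second part with only opening and stay steps.

The first part makes at most $|Q|$ steps at each trail entry, since a repeated state would cause an infinite loop.

Cut the second part whenever the head reaches a new smallest depth. If the tree has height $D$, there are at most $D+1$ portions. A portion inspects only its starting cell and cells it creates. It is thus determined by its starting situation, and has length bounded by a constant. The second part therefore takes $O(D+1)$ steps and increases the height by $O(1)$.

After $t$ tokens, the height is thus $O(1+t)$, and the trail length and the number of cells are $O(1+t^2)$. Every stretch that is followed by a token takes $O(1+t^2)$ steps. If the simulation exceeds this bound or halts early, the prefix cannot be read. \qed

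\section{Proof that the exponent is optimal}

We prove Theorem \ref{thm:eth}. Fix $r_1,r_2,d$ and put $K=r_1r_2d^2$. Take a 3-CNF formula with $\nu$ variables and $O(\nu^3)$ clauses.

\subsection{From a formula to polynomials}

Add unused variables so that the variables form $K$ blocks of size $g=\lceil\nu/K\rceil$, and let $W=2^g$. An assignment is then a vector $\xi\in\{0,\dots,W-1\}^K$. Let $M=1+2^{Kg}\,W!$.

The integers $1,\dots,W-1$ are invertible modulo $M$. For each clause $\kappa$, Lagrange interpolation therefore gives a polynomial $P_\kappa$ in three arguments with the following properties. It has degree less than $W$ in each argument and coefficients in $\{0,\dots,M-1\}$. When evaluated at the blocks containing the three literals of $\kappa$, which need not be distinct, it is congruent to $1$ if $\kappa$ is satisfied and to $0$ otherwise. Hence
\[
T=\sum_\xi\prod_\kappa P_\kappa(\xi)
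\]
is congruent modulo $M$ to the number of satisfying assignments. That number is less than $M$, so $T$ decides satisfiability.

\subsection{From polynomials to an automaton}

We build a deterministic NSA $A_1$ over $\{0,1\}$ that accepts exactly $T$ words. Its down and up moves are silent. Its sets $Q_\downarrow$ and $Q_\uparrow$ are disjoint and have sizes $r_1d$ and $r_2d$. Index the $K$ blocks by $Q_\downarrow\times Q_\uparrow$.

For each block $i$ in turn, $A_1$ reads $g$ bits giving $\xi_i$ and pushes a \emph{register cell} labelled $(i,\xi_i)$. Afterwards, a \emph{query} to block $(u,u')$ works as follows.
\begin{enumerate}
\item Push a \emph{return cell} that records the control state and $u'$. Move down into state $u$.
\item In state $u$, at a register cell labelled $((u,u''),\xi_{(u,u'')})$, read one bit. On $0$, move down into $u$. On $1$, read a $g$-bit number, reject unless it is less than $\xi_{(u,u'')}$, and move up into state $u''$. At any other register cell, move down into $u$. At the root, reject.
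\item In a state $u''\in Q_\uparrow$, move up through the register cells. At the return cell, reject unless $u''=u'$. Otherwise pop it and resume from the recorded state.
\end{enumerate}
Only the register $(u,u')$ can lead to success. Exactly $\xi_{(u,u')}$ bit strings therefore complete the query, and each restores the memory.

The automaton now treats the clauses in order. For a clause $\kappa$, it reads $3g$ bits naming the exponents $(e_1,e_2,e_3)$ of a monomial. It reads a number of $\lceil\log_2M\rceil$ bits, and rejects unless this is less than the coefficient of that monomial in $P_\kappa$. It then makes $e_1$, $e_2$ and $e_3$ queries to the three blocks of $\kappa$. Exactly $P_\kappa(\xi)$ strings complete this stage. After the last clause it pops all cells.

Thus $A_1$ accepts $T$ words. The counters and the comparisons with constants are kept in the finite control. The size of $A_1$ and the lengths of its accepted words are polynomial in $W$, $\nu$ and $K$, with absolute degree.

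\subsection{Passing information through the hidden state}

Use the alphabet $(\mathbb Z/d\mathbb Z)\times\{0,1\}$. The HMM increases its state by one modulo $d$ at each step, and emits that state, called the \emph{clock}, together with a fair bit.

An automaton $A_2$ simulates $A_1$ on the bits and ignores the clocks, except at down and up moves. Write the down states of $A_1$ as pairs $(e,i)$ with $1\le e\le r_1$ and $i\in\mathbb Z/d\mathbb Z$. To simulate a down move into $(e,i)$, the automaton $A_2$ reads one or more tokens with bit $0$, stopping at the first one with clock $i-1$. It then moves down into a state that records only $e$. There it reads one more token with bit $0$, learns $i$ from its clock, and resumes in state $(e,i)$. Up moves are treated in the same way.

So $A_2$ is deterministic, with at most $r_1$ down states and $r_2$ up states. On correctly clocked words the added tokens are forced, and there are at most $d+1$ of them per simulated move. Finally, let $A_2$ read bits of the form $0^*1$ just before it pops the root.

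Choose a polynomial bound $n$ that exceeds every accepted length before this padding. Each word accepted by $A_1$ then gives exactly one correctly clocked word of length $n$ accepted by $A_2$, and all such words arise in this way. Hence $p(\alpha)=2^{-n}T$.

For an absolute constant $c_0$, the instance size and the time of the reduction are $O((W\nu)^{c_0})$. Also $W\le2^{\nu/K+1}$. If $cK\ge1$, an algorithm with running time $O(L^{cK})$ would thus decide 3-SAT in time $2^{c_0c\nu}$ times a polynomial in $\nu$. For $c=\eta/(2c_0)$ this contradicts ETH. \qed

\section{Proof that order 3 is \#P-hard}

We prove Theorem \ref{thm:three}. Counting the independent sets of a graph, equivalently the satisfying assignments of a monotone 2-CNF formula, is \#P-complete \citep{valiant}.

Take a graph on $\{1,\dots,\nu\}$ and a prime $\rho>\nu$. Interpolation gives a polynomial $g$ in two variables, of degree less than $\nu$ in each and with coefficients in $\{0,\dots,\rho-1\}$, such that for $1\le i,j\le\nu$,
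\[
g(i,j)\equiv
\begin{cases}0&\text{if $ij$ is an edge},\\ 1&\text{otherwise}\end{cases}
\pmod\rho .
\]
Encode $g$ by a word $\langle g\rangle$ in which a term $c\,i^ej^f$ contributes $c$ copies of $\mathtt I^e\mathtt J^f{+}$. The prefix is
\[
x_{1:t}=\langle g\rangle\,\mathtt c^W\#,\qquad W=\nu+3+\nu^3|\langle g\rangle|.
\]

\subsection{The automaton}

The automaton does not depend on the graph or the prime. It pushes the prefix, except for $\#$. It then reads and pushes a word $w\in\{0,1\}^*$, ended by another $\#$ that is not pushed. For $i=|w|,\dots,1$, with $w_i$ on top, it does the following.
\begin{enumerate}
\item Apply $\push_2$. Pop the bits and the letters $\mathtt c$, reading one \emph{filler} token $0$ for each $\mathtt c$. Apply $\pop_2$.
\item If $w_i=1$, apply $\push_2$ and pop the bits one at a time. Whenever this exposes a bit $w_j=1$, call \textsc{Eval}. When no bits remain, apply $\pop_2$.
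\item Pop $w_i$.
\end{enumerate}
Finally it reads a word in $0^*1$ and accepts.

When \textsc{Eval} is called, the top 1-stack holds $j$ bits and the one below it holds $i$ bits, with $j<i$. The procedure applies $\push_2$ and pops down to $\langle g\rangle$. At each $+$ it reads a bit: on $0$ it skips that monomial, and on $1$ it selects it. It rejects if it reaches the bottom without selecting one. For each letter of the selected monomial it does the following.
\begin{enumerate}
\item Apply $\push_3$. Then apply $\pop_2$ once if the letter is $\mathtt J$, and twice if it is $\mathtt I$.
\item Pop bits from the top 1-stack, reading one input bit for each, until the input bit is $1$. Reject if the stack runs out of bits first.
\item Apply $\pop_3$ and pop the letter.
\end{enumerate}
After the last letter, \textsc{Eval} applies $\pop_2$ and returns with the memory restored. The control is finite and deterministic.

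\subsection{Counting completions}

Exactly $i$ input strings complete the steps for a letter $\mathtt I$, and exactly $j$ complete those for a letter $\mathtt J$. So exactly $g(i,j)$ strings complete \textsc{Eval}. When $|w|\le\nu$, each has length at most $\nu|\langle g\rangle|$.

A completion with word $w$ reads $|w|W$ filler tokens. If $|w|\le\nu$, it reads at most $\nu+1+\nu^3|\langle g\rangle|=W-2$ other tokens before the final padding.

For $e\le\nu$, set $n-t=(e+1)W-1$. No completion with $|w|>e$ fits in this length. Every unpadded completion with $|w|\le e$ has exactly one padding to this length. The number of accepted completions is therefore
\[
T_e=|\Sigma|^{\,n-t}\,p(\alpha\mid x_{1:t})
=\sum_{|w|\le e}\ \prod_{\substack{j<i\\ w_i=w_j=1}}g(i,j).
\]
Hence $T_\nu-T_{\nu-1}$ is congruent modulo $\rho$ to the number of independent sets.

Do this for the first $\nu+1$ primes above $\nu$. These primes are polynomially bounded in $\nu$, so all queries have polynomial length. Their product exceeds $2^\nu$, and the Chinese remainder theorem recovers the number of independent sets. \qed

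\end{document}
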